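# A note on the sparsity limit for sign consistency of all local minima in preconditioned penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n>p$, the Puffer preconditioner turns sparse penalized regression into thresholding of the least squares estimator. When $p>n$, Rohe (2014) showed that all local minima stay close to ridge regression in the row space of the design. For Gaussian designs, this paper finds the sharp sparsity limit $k_*$ for the stronger statement that all local minima have the correct signs. Theorem 1 gives a concave penalty whose Puffer preconditioned objective has a single stationary point, with the correct signs, at sparsities beyond the Lasso's threshold $k_L$. Theorem 2 shows that a flatter penalty creates a local minimum that omits almost every relevant variable. Theorem 3 shows that a steeper penalty leaves no stationary point with the correct signs. Both lower bounds hold for every invertible left preconditioner, and Theorem 4 combines the three results. When $p/n\to\infty$ and $p$ is polynomial in $n$,
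$$k_*\sim \frac{n}{2\sqrt{\log p\,\log(p/n)}},$$
the geometric mean of Wainwright's threshold for the Lasso and the Donoho–Tanner threshold for basis pursuit. When $p=2n$, $k_*\approx0.94\,n/\sqrt{\log p}$, while $k_L=n/\log p$.

## 1. Introduction

Rohe (2014) showed that, after the Puffer transformation of Jia and Rohe (2015), the choice of sparse penalty matters little. If $n>p$, the Lasso, SCAD and MC+ all threshold the ordinary least squares (OLS) estimator. If $p>n$, his Theorem 3 ties every local minimum to the ridge estimator. For a concave penalty with tuning parameter $\lambda$, it implies that any two local minima satisfy
$$\|P(\hat\beta^{(1)}-\hat\beta^{(2)})\|_\infty\le2\lambda,\tag{1}$$
where $P$ projects onto the row space of the design. He suggests that local minima, and penalties, are therefore hard to tell apart statistically.

A result about all local minima is attractive because it does not depend on how an algorithm is started. However, (1) does not say which variables are selected. This paper asks how far the result can be improved. With the best penalty and the best preconditioner, how many nonzero coefficients can there be if every local minimum is to have the correct signs?

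The answer depends on the penalty only through its slope $\rho$ at infinity. With $k$ nonzero coefficients, a correct local minimum requires $\rho^2k<k_L$. Excluding incorrect local minima requires $k<\rho^2W$, for an explicit quantity $W$. Some slope meets both requirements exactly when $k<k_*=\sqrt{k_LW}$. Earlier guarantees that cover all stationary points need $n$ of order at least $k\log p$ (Wainwright, 2009; Loh and Wainwright, 2017). When $p$ is proportional to $n$, the results below show that the correct order is $k\sqrt{\log p}$.

### 1.1 Preliminaries

Let $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries and columns $X_j$. Fix $\kappa,\delta\in(0,1)$ and let $n\to\infty$ with
$$(1+\kappa)n\le p\le n^{1/\kappa}.$$
"With high probability" means with probability tending to one. Positive constants $c,C$ depend only on $\kappa$ and $\delta$, and may change from line to line. An unmarked norm is the Euclidean or operator norm.

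For an invertible $F\in\mathbb R^{n\times n}$ and $\lambda>0$, the preconditioned objective is
$$f(b)=\tfrac12\|F(Y-Xb)\|^2+\lambda\sum_j\operatorname{pen}(b_j),\qquad b\in\mathbb R^p.$$
Rohe's generalized Puffer transformations are $F_\tau=(XX'+\tau I)^{-1/2}$, and $F_0$ is the original one.

**Definition 1.** A penalty is *regular* if it is continuous, even, nondecreasing on $[0,\infty)$ and differentiable away from zero, with $\operatorname{pen}'(0+)=1$, and if its *terminal slope*
$$\rho=\lim_{x\to\infty}\operatorname{pen}'(x)\in[0,\infty]$$
exists.

This is Definition 2 of Rohe (2014), with continuity at zero and the existence of $\rho$ added. The limit exists whenever the penalty is concave or convex on $(0,\infty)$. The Lasso has $\rho=1$, SCAD and MC+ have $\rho=0$, and the elastic net has $\rho=\infty$.

A vector $b$ is *stationary* if $X'F'F(Y-Xb)=\lambda g$, where $g_j=\operatorname{pen}'(b_j)$ when $b_j\ne0$ and $|g_j|\le1$ when $b_j=0$. Every local minimum is stationary. Throughout, $S$ is a fixed set of $k$ indices. A vector $b$ *has signs* $s\in\{-1,1\}^S$ if $\operatorname{sign}(b_S)=s$ and $b_{S^c}=0$. Write $\beta(B,s)$ for the vector that equals $Bs$ on $S$ and zero elsewhere.

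**Definition 2.** Let $Z$ be standard normal, with density $\phi$, and let $t$ satisfy $\Pr(|Z|>t)=n/p$. Define
$$k_L=\frac{np}{2(p-n)\log p},\qquad W=\frac{2p\,\phi(t)}{t}-n,\qquad k_*=\sqrt{k_LW},\qquad \rho_*=\Big(\frac{k_L}{W}\Big)^{1/4}.$$

Lemma 1 in the Appendix shows that $\limsup\rho_*<1$. Two cases illustrate the scales.

| | $k_L$ | $k_*$ | $W$ |
|---|---|---|---|
| $p=2n$ | $n/\log p$ | $\approx0.94\,n/\sqrt{\log p}$ | $\approx0.88\,n$ |
| $p/n\to\infty$ | $\sim\dfrac{n}{2\log p}$ | $\sim\dfrac{n}{2\sqrt{\log p\,\log(p/n)}}$ | $\sim\dfrac{n}{2\log(p/n)}$ |

## 2. Removing the incorrect local minima

For $\rho\in[0,1]$ and $a>0$, define a regular penalty by $\operatorname{pen}(0)=0$ and
$$\operatorname{pen}'(x)=\rho+(1-\rho)(1-x/a)_+,\qquad x>0.\tag{2}$$
This is a weighted average of the Lasso and MC+. Sums of an $\ell_1$ penalty and a concave penalty were studied by Fan and Lv (2014). Olsson, Carlsson and Gerosa (2018) proposed this particular sum as a way to trade bias against poor local minima. Theorem 1 gives a range of $\rho$ in which neither causes a selection error.

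**Theorem 1.** *There are constants $C_1,C_2$, depending only on $\kappa$ and $\delta$, such that the following holds. Let $\epsilon\sim N(0,\sigma^2I)$ be independent of $X$, let $1\le k\le n/(\log n)^{1/4}$, and fix $s$. Choose $\mu>0$ with $\mu\ge C_1\sigma\sqrt{(\log p)/n}$. Use $F=F_0$, $\lambda=n\mu/p$, and the penalty (2) with $a=C_2\mu$. Suppose that*
$$\rho^2k\le(1-\delta)k_L.$$
*Then with high probability, simultaneously for all $\beta$ with signs $s$ and $\min_{j\in S}|\beta_j|\ge2a$:*

*(a) $f$ has a local minimum with signs $s$.*

*(b) If also $\rho^2W\ge(1+\delta)\max(k,k_L)$, then this is the only stationary point of $f$ in $\mathbb R^p$.*

The required signal strength has the usual order $\sigma\sqrt{(\log p)/n}$. There is no upper bound on $\beta$, no side constraint on $b$, and no restriction to sparse stationary points. The proofs of all four theorems are in the Appendix.

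## 3. Flattening the penalty too much

If $\rho=0$, poor local minima are easy to find. For MC+, any solution of $Xb=Y$ whose entries are all large is one (Olsson et al., 2018). Theorem 2 shows that poor local minima persist up to the slope $\sqrt{k/W}$, whatever the preconditioner and whatever the rest of the penalty.

**Theorem 2.** *Let $\sqrt n\le k\le n/(\log n)^{1/4}$ and fix $s$. With high probability over $X$, there is a set $T$ with*
$$|T|=n,\qquad |T\cap S|\le k/\log n,$$
*that has the following property. Take any invertible $F$, any $\lambda>0$, any $\epsilon\in\mathbb R^n$, and any regular penalty with*
$$\rho<1\quad\text{and}\quad\rho^2W\le(1-\delta)k.$$
*If $\beta=\beta(B,s)$ and $B$ is sufficiently large, then $f$ has a local minimum with support $T$.*

Here and below, how large $B$ must be may depend on all the other quantities.

### 3.1 Agreement in the row space

Take $k=\lfloor k_*\rfloor$ and the penalty (2) with $\rho=\rho_*/2$. Theorem 1(a) and Theorem 2 then apply to the same Puffer preconditioned objective. One local minimum selects the correct $k$ variables. Another selects $n$ variables and omits all but $o(k)$ of the correct ones. The pair satisfies (1), with $\lambda$ held fixed as $B\to\infty$. So (1) is compatible with nearly complete disagreement about the model, even for a strictly increasing penalty. Counting nonzero coefficients tells the two minima apart.

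## 4. Flattening the penalty too little

When $n>p$, preconditioning makes the columns orthogonal, and shrinking the relevant coefficients has no effect on the others. When $p>n$, some effect remains. Theorem 3 shows that, to first order, no preconditioner tolerates more shrinkage than $F_0$.

**Theorem 3.** *Let $\sqrt n\le k\le n/(\log n)^{1/4}$. With high probability over $X$, the following holds. Take any invertible $F$, any $\lambda>0$, any $\epsilon\in\mathbb R^n$, and any regular penalty with*
$$\rho^2k\ge(1+\delta)k_L.$$
*Then, for all but a fraction $1/\log n$ of the sign vectors $s$, if $\beta=\beta(B,s)$ and $B$ is sufficiently large, no stationary point of $f$ has signs $s$.*

The preconditioner may be chosen after seeing $X$, and even $S$. For this reason the usual argument, in which the irrelevant columns are independent of the residual (Wainwright, 2009), is not available.

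## 5. Balancing the two requirements

The boundaries in Theorems 2 and 3 cross at $(k,\rho)=(k_*,\rho_*)$.

**Theorem 4.**

*(a) If $1\le k\le(1-\delta)k_*$, then both conclusions of Theorem 1 hold with $\rho=\rho_*$, for suitable $C_1,C_2$.*

*(b) Let $k=\lceil(1+\delta)k_*\rceil$. There is a deterministic sequence $\alpha_n\to0$ such that, with high probability over $X$, the following holds. Take any invertible $F$, any $\lambda>0$, any $\epsilon\in\mathbb R^n$, and any regular penalty. Then, for all but a fraction $\alpha_n$ of the sign vectors $s$, if $\beta=\beta(B,s)$ and $B$ is sufficiently large, $f$ has a local minimum that does not have signs $s$.*

Consider any rule that chooses $(F,\lambda,\operatorname{pen})$ from $X$, $\sigma$, $k$ and a lower bound on the signal strength. Average part (b) over $s$ and apply Fatou's lemma as $B\to\infty$. This gives a deterministic sequence of arbitrarily strong signals for which the probability that all local minima are correct tends to zero.

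### 5.1 Preconditioning matters

When $p/n$ is bounded, $k_*$ cannot be reached with $F=I$ and a nonrandom penalty and $\lambda$. In that case the vector $\theta(s)$ in (10) below is independent of $X_{S^c}$ and satisfies $X_S'\theta(s)=\rho s$. Hence $\|\theta(s)\|\ge(1-o(1))\rho\sqrt{k/n}$ and
$$\|X_{S^c}'\theta(s)\|_\infty\ge(1-o(1))\rho\sqrt{2k(\log p)/n}$$
with high probability. The obstruction in Theorem 3 therefore begins at $\rho^2k=(1-n/p)k_L$. Together with Theorem 2, this limits the sparsity to $(1+o(1))\sqrt{1-n/p}\;k_*$.

## 6. Discussion

Zhang (2010), Zhang and Zhang (2012), and Fan and Lv (2014) study concave penalties through the global minimum, a particular solution path, or the sufficiently sparse local solutions. Olsson et al. (2018) prove uniqueness among sparse stationary points under a restricted isometry condition. Loh and Wainwright (2017) give the closest guarantee for all stationary points. They require $n\gtrsim k\log p$ and constrain $b$ to an $\ell_1$ ball that contains $\beta$. Theorem 1 removes the constraint and, when $p/n$ is bounded, allows more nonzero coefficients by a factor of order $\sqrt{\log p}$. Theorem 4 shows that its leading constant cannot be improved.

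The results also mark where penalties stop being interchangeable. Between $k_L$ and $k_*$, for strong signals, the Lasso and the elastic net select the wrong model under every preconditioner, and SCAD and MC+ have incorrect local minima under every preconditioner. A suitable average of the Lasso and MC+ has neither problem after the Puffer transformation.

The lower bound concerns the objective function, and it does not limit all algorithms. Two-stage procedures can select the model with $n$ of order $k\log(p/k)$ when the signal is strong (Ndaoud and Tsybakov, 2020). Theorem 4 also does not cover side constraints, column reweighting, or a choice of $(F,\lambda,\operatorname{pen})$ that uses $Y$. Its counterexamples take $B$ large relative to the penalty. How much can be gained by adapting the penalty to the sizes of the coefficients is left open.

The proof of Theorem 1 combines the primal-dual witness of Wainwright (2009) and Loh and Wainwright (2017) with a Gaussian width calculation of the kind in Stojnic (2009) and Chandrasekaran et al. (2012). The proof of Theorem 2 repairs a few violated constraints using randomness that has not yet been exposed, an idea used for the perceptron by Kim and Roche (1998). The proof of Theorem 3 was suggested by second moment arguments for sparse mixture detection (Ingster, 1997).

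## Appendix

Write $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$, applied entrywise. The proofs use standard tail bounds, Gaussian concentration for Lipschitz functions, and four published results. Below, $h$ and $\zeta$ are independent standard Gaussian vectors.

**(G1)** (Davidson and Szarek, 2001.) If $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$. In particular, when $k=o(n)$, the singular values of $X$ and $X_{S^c}$ lie in $[c\sqrt p,3\sqrt p]$ with high probability.

**(G2)** (Gordon, 1988.) If $D$ is a closed set of unit vectors in $\mathbb R^p$, then with probability at least $1-e^{-x^2/2}$,
$$\min_{v\in D}\|Xv\|\ge\sqrt{n-1}-E\max_{v\in D}h'v-x.$$

**(G3)** (Gordon's comparison, in the form of Thrampoulidis et al., 2015.) Let $\Gamma$ be a standard Gaussian matrix, let $\omega$ and $b$ range over compact sets, and let $\Psi$ be continuous. Then
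$$\Pr\Big(\min_\omega\max_b\,[b'\Gamma\omega+\Psi(\omega,b)]<x\Big)\le2\Pr\Big(\min_\omega\max_b\,[\|\omega\|\zeta'b+\|b\|h'\omega+\Psi(\omega,b)]\le x\Big).$$

**(G4)** (Nelson, 1973.) If $\chi$ has coefficients $\hat\chi_d$ in the orthonormal Hermite basis and $0\le r\le1$, then $\sum_d\hat\chi_d^2r^d\le(E|\chi(Z)|^{1+r})^{2/(1+r)}$.

Two elementary lemmas are used more than once.

**Lemma 1.** *The function $w(x)=nx-pE(\sqrt x|Z|-1)_+^2$ is concave on $[0,\infty)$, with $w''(x)=-p\,\phi(x^{-1/2})x^{-3/2}$. Its maximum is $w(t^{-2})=W$. Moreover,*
$$pE\operatorname{soft}_t(Z)^2+t^2W=n,\qquad c\le t^2\le2\log(p/n),\qquad cn\le t^2W\le n.$$
*If $p/n\to\infty$, then $W\sim n/(2\log(p/n))$. In all cases $\limsup k_L/W\le1-\kappa$.*

*Proof.* Differentiation and Gaussian integration by parts give
$$w'(x)=n-pE\big[|Z|(|Z|-x^{-1/2})_+\big]=n-p\Pr(|Z|>x^{-1/2}).$$
This gives $w''$ and the maximizer. Since $E\operatorname{soft}_t(Z)^2=(1+t^2)n/p-2t\phi(t)$, the maximum is $W$ and the displayed identity holds.

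The bounds on $t$ follow from $n/p\le1/(1+\kappa)$ and $\Pr(|Z|>t)\le e^{-t^2/2}$. Next,
$$t^2W/n=t\,E\big[|Z|-t\,\big|\,|Z|>t\big].$$
The right side is positive and continuous in $t$, and tends to one as $t\to\infty$. This gives the lower bound on $t^2W$ and the asymptotic formula. Along subsequences with $p/n$ bounded, $k_L/W\to0$. Along those with $p/n\to\infty$, $k_L/W\sim\log(p/n)/\log p\le1-\kappa$. ∎

**Lemma 2.** *Suppose that $b$ has support $T$ and is a local minimum of $f$ among vectors supported in $T$. If $|X_j'F'F(Y-Xb)|<\lambda$ for all $j\notin T$, then $b$ is a local minimum of $f$.*

*Proof.* Let $\tilde b$ be near $b$, and let $\bar b$ be $\tilde b$ with its entries outside $T$ set to zero. By convexity of the squared error,
$$f(\tilde b)\ge f(\bar b)+\sum_{j\notin T}\Big\{\lambda\big(\operatorname{pen}(\tilde b_j)-\operatorname{pen}(0)\big)-|X_j'F'F(Y-X\bar b)|\,|\tilde b_j|\Big\}.$$
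As $x\to0$, $(\operatorname{pen}(x)-\operatorname{pen}(0))/|x|\to1$. So near $b$ every summand is nonnegative, and $f(\bar b)\ge f(b)$. ∎

### Proof for Theorem 1

Part (b) uses the following lemma, which is proved afterwards.

**Lemma 3.** *If $k=o(n)$, then with high probability, for all $v\in\mathbb R^p$,*
$$(1+\delta)^{-1/2}\|v_S\|+c\|v\|\le\frac{\|v_{S^c}\|_1}{\sqrt W}+\frac{C\|Xv\|}{\sqrt n}.$$

*Proof of Theorem 1.* Put $G=(p/n)P$ and $e=(p/n)X'(XX')^{-1}\epsilon$. The stationarity equation becomes $G(\beta-b)+e=\mu g$. Define $b^*$ by
$$b^*_{S^c}=0,\qquad b_S^*=\beta_S+G_{SS}^{-1}(e_S-\mu\rho s).$$
Then $G(\beta-b^*)+e=\mu g^*$, where
$$g^*=\rho z+\tilde e/\mu,\qquad z=G_{\cdot S}G_{SS}^{-1}s,\qquad\tilde e=e-G_{\cdot S}G_{SS}^{-1}e_S.$$
Note that $g_S^*=\rho s$, that $g^*$ lies in the row space of $X$, and that neither $g^*$ nor $b^*-\beta$ depends on the sizes of the $\beta_j$. The estimates below hold with high probability.

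*The design terms.* The matrix $P$ projects onto a uniformly random $n$-dimensional subspace. So $P_{SS}$ has the law of $(\Gamma'\Gamma)^{-1/2}\Gamma_1'\Gamma_1(\Gamma'\Gamma)^{-1/2}$, where $\Gamma$ is $p\times k$ standard Gaussian and $\Gamma_1$ consists of its first $n$ rows. By (G1),
$$\|G_{SS}^{-1}-I\|\le C\sqrt{(k+\log n)/n}=o(1).\tag{3}$$
Since $G^2=(p/n)G$, we have $\|z\|^2=(p/n)s'G_{SS}^{-1}s=(1+o(1))kp/n$. Since $z_S=s$, it follows that $\|z_{S^c}\|^2=(1+o(1))k(p-n)/n$. The law of $z_{S^c}$ is rotation invariant, so
$$\|z_{S^c}\|_\infty^2\le(1+o(1))\frac{2\log p}{p-k}\|z_{S^c}\|^2=(1+o(1))\frac k{k_L}.$$
The law of $G_{SS}^{-1}s$ is invariant under rotations that fix $s$. Its component orthogonal to $s$ therefore has a uniform direction, and (3) bounds the length of that component. Hence
$$\rho\|G_{SS}^{-1}s\|_\infty\le2+C\rho\sqrt{(k+\log n)(\log p)/n}\le C,$$
where the last step uses $\rho^2k\le k_L\le Cn/\log p$.

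*The noise terms.* By (G1), $\operatorname{Cov}(e\mid X)\preceq(C\sigma^2/n)G$ and $\max_jG_{jj}\le C\max_j\|X_j\|^2/n\le C$. Therefore
$$\operatorname{Cov}(\tilde e\mid X)\preceq\frac{C\sigma^2}{n}(G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot})\preceq\frac{C\sigma^2}{n}G,\qquad \operatorname{Cov}(G_{SS}^{-1}e_S\mid X)\preceq\frac{C\sigma^2}{n}G_{SS}^{-1}.$$
For large enough $C_1\ge1$, both $\|\tilde e\|_\infty$ and $\|G_{SS}^{-1}e_S\|_\infty$ are at most $\delta\mu/8$. Since $G$ has rank $n$ and norm $p/n$, also $\|\tilde e\|^2\le C\sigma^2p/n\le C\mu^2p/\log p$. Combining these bounds gives
$$\|g^*_{S^c}\|_\infty\le1-\delta/4,\qquad\|b^*-\beta\|_\infty\le C\mu,\qquad\|g^*\|\le C\sqrt{k_Lp/n}.\tag{4}$$

*Part (a).* Take $C_2$ larger than the constant in the second bound of (4). Then $s_jb_j^*>a$ for $j\in S$. Near $b^*$, the restriction of $f$ to vectors supported in $S$ is thus a convex quadratic, and its gradient vanishes at $b^*$. Lemma 2 and (4) finish this part.

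*Part (b).* Let $b$ be stationary, with associated vector $g$. Put $v=b-b^*$, $N=\sqrt{v'Gv}$ and $\bar k=\max(k,k_L)$. Subtracting the two stationarity equations gives
$$N^2/\mu=v'(g^*-g).\tag{5}$$
Because $g^*$ is in the row space, (4) gives $v'g^*\le\|g^*\|\|Pv\|\le C\sqrt{\bar k}\,N$. Because $\rho\le\operatorname{pen}'\le1$ on $(0,\infty)$, we have $v'g\ge\rho\|v_{S^c}\|_1-\sqrt{\bar k}\|v_S\|$. The left side of (5) is nonnegative, so
$$\rho\|v_{S^c}\|_1\le\sqrt{\bar k}\,(\|v_S\|+CN).$$
On the other hand, $\|Xv\|\le3\sqrt p\,\|Pv\|=3\sqrt n\,N$. Lemma 3 and the assumption $\rho^2W\ge(1+\delta)\bar k$ then give
$$\rho\|v_{S^c}\|_1\ge\sqrt{\bar k}\,(\|v_S\|+c\|v\|-CN).$$
Hence $\|v\|^2\le C_3N^2$, for a constant $C_3$ that does not depend on $a$.

The function $\operatorname{pen}(x)+x^2/(2a)$ is convex, so $v'(g^*-g)\le\|v\|^2/a$. With (5), this gives $N^2\le(C_3/C_2)N^2$. Taking $C_2>C_3$ forces $N=0$, and then $v=0$. ∎

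*Proof of Lemma 3.* For a small constant $c_0$, let $D$ be the set of unit vectors with $\|v_{S^c}\|_1\le\sqrt W\,((1+\delta)^{-1/2}\|v_S\|+c_0)$. For $v\in D$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}h'v&\le\|h_S\|+\|\operatorname{soft}_t(h_{S^c})\|\,\|v_{S^c}\|+t\|v_{S^c}\|_1\\&\le\|h_S\|+\Big(\|\operatorname{soft}_t(h_{S^c})\|^2+\frac{t^2W}{1+\delta}\Big)^{1/2}+c_0t\sqrt W.\end{aligned}\tag{6}$$
By Jensen's inequality and Lemma 1, if $c_0$ is small and $n$ is large, then
$$E\max_{v\in D}h'v\le\sqrt k+\Big(n-\frac{\delta\,t^2W}{1+\delta}\Big)^{1/2}+c_0\sqrt n\le(1-2c_0)\sqrt n.$$
By (G2), with high probability $\|Xv\|\ge c_0\sqrt n$ on $D$. The claimed inequality then holds on $D$ with $c=c_0$ and $C=2/c_0$. It holds for the other unit vectors by the definition of $D$. ∎

### Proof for Theorem 2

By flipping columns, assume that $s=\mathbf 1$. Let $m=p-k$. In this proof and the proof of Lemma 4, compute $t$, $W$ and $w$ with $m$ in place of $p$. Lemma 1 still applies. The ratio $W/n$ is a positive continuous function of $p/n$ that is asymptotic to $1/(2\log(p/n))$, so this replacement changes $W$ by a factor $1+o(1)$.

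Put
$$y=X_S\mathbf 1,\qquad u=y/\|y\|,\qquad\gamma=(\log n)^{-6},\qquad d=\gamma^3k,\qquad R=\sqrt{W/k}.$$
By Lemma 1, $R\ge c/\sqrt{\log n}$. For $A\subset S$, consider the pair of dual linear programs
$$\min\{\|b\|_1:Xb=y,\ \operatorname{supp}b\subset S^c\cup A\}=\max\{y'\theta:|X_j'\theta|\le1\text{ for }j\in S^c\cup A\}.\tag{7}$$
Let $\theta_A$ be the maximizer of smallest norm. The next lemma says that admitting a few columns of $X_S$ hardly moves it.

**Lemma 4.** *With high probability, uniformly over $A\subset S$ with $|A|\le d$,*
$$y'\theta_A=(1+o(1))\sqrt{kW},\qquad\|\theta_A\|=(1+o(1))/t,\qquad\|\theta_A-\theta_\emptyset\|\le C\gamma^{1/4}.$$

*Proof of Theorem 2. Step 1: choosing $A$.* On an enlarged probability space, write
$$X_j=y/k+\xi_j-\bar\xi,\qquad j\in S.$$
Here the $\xi_j$ are independent $N(0,I_n)$ vectors, independent of $(y,X_{S^c})$, and $\bar\xi$ is their mean. The vector $\theta_\emptyset$ depends only on $(y,X_{S^c})$. Let $\eta=(\log n)^{-1/16}$ and
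$$A=\{j\in S:|\xi_j'\theta_\emptyset|>\eta R\}.$$
When $\|\theta_\emptyset\|\le2/t$, the conditional probability that $j\in A$ is at most
$$\exp(-\eta^2t^2W/(8k))\le\exp(-c(\log n)^{1/8})=o(\gamma^3).$$
By Markov's inequality, $|A|\le d$ with high probability.

*Step 2: the omitted columns.* Let $S_1=S\setminus A$. Let $\bar X_1$ and $\bar\xi_1$ be the means of $X_j$ and $\xi_j$ over $S_1$, so that $X_j=\bar X_1+(\xi_j-\bar\xi_1)$. Since $|X_i'\theta_A|\le1$ for $i\in A$, Lemma 4 gives
$$|\bar X_1'\theta_A|\le\frac{y'\theta_A+d}{k-d}=(1+o(1))R.$$
Write $\theta_A=q\,\theta_\emptyset+\theta^\perp$ with $\theta^\perp$ orthogonal to $\theta_\emptyset$. By Lemma 4, $|q|\le2$ and $\|\theta^\perp\|\le C\gamma^{1/4}$. For $j\in S_1$, the definition of $A$ gives $|(\xi_j-\bar\xi_1)'q\,\theta_\emptyset|\le4\eta R$.

Now condition on $y$, $X_{S^c}$, $(\xi_j'\theta_\emptyset)_{j\in S}$ and $(\xi_j)_{j\in A}$. For $j\in S_1$, the components of the $\xi_j$ orthogonal to $\theta_\emptyset$ remain independent standard Gaussians. Their deviations from their mean are independent of that mean. Conditioning on $\bar\xi_1$ as well determines $X_A$, and hence $\theta_A$. Each $(\xi_j-\bar\xi_1)'\theta^\perp$ is then a centered Gaussian with variance at most $\|\theta^\perp\|^2$. With high probability, all of them are at most $C\gamma^{1/4}\sqrt{\log n}=o(R)$ in absolute value. Thus
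$$\max_{j\in S_1}|X_j'\theta_A|\le(1+o(1))\sqrt{W/k}.\tag{8}$$

*Step 3: the support.* Choose a minimizer $b^\circ$ in (7) whose support $T$ indexes linearly independent columns. Then $T\cap S\subset A$. For any fixed set of fewer than $n$ columns that omits a column of $X_S$, the vector $y$ almost surely lies outside their span. There are finitely many such sets, so $|T|=n$. By complementary slackness, $X_T'\theta_A=s^\circ$, where $s^\circ=\operatorname{sign}(b_T^\circ)$. Nothing so far depends on $F$, $\lambda$, $\epsilon$ or the penalty.

*Step 4: the local minimum.* Let $Y=By+\epsilon$, and identify $\mathbb R^T$ with the vectors supported in $T$. Put $b^B=X_T^{-1}Y=Bb_T^\circ+X_T^{-1}\epsilon$ and $M=X_T'F'FX_T\succ0$. As $B\to\infty$, every entry of $b^B$ diverges, with signs $s^\circ$. By the mean value theorem,
$$f(b^B+v)-f(b^B)\longrightarrow\tfrac12v'Mv+\lambda\rho\,v's^\circ$$
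uniformly on compact subsets of $\mathbb R^T$. The limit has the unique minimizer $v_\infty=-\lambda\rho M^{-1}s^\circ$.

Let $v_B$ minimize the left side over the closed unit ball centered at $v_\infty$. Then $v_B\to v_\infty$. So for large $B$, the vector $\hat b=b^B+v_B$ has support $T$ and is a local minimum on $\mathbb R^T$. Moreover,
$$F'F(Y-X\hat b)/\lambda=-F'FX_Tv_B/\lambda\longrightarrow\rho\,(X_T')^{-1}s^\circ=\rho\,\theta_A.$$
For $j\in S^c\cup A$, we have $\rho|X_j'\theta_A|\le\rho<1$. For $j\in S_1$, (8) gives $\rho|X_j'\theta_A|\le(1+o(1))\sqrt{1-\delta}<1$. Lemma 2 completes the proof. ∎

*Proof of Lemma 4.* Let $K=\{\theta:\|X_{S^c}'\theta\|_\infty\le1\}$. By (G1), with high probability $K$ lies in a centered ball of constant radius $C_0$. Define the cap
$$K^+=\{\theta\in K:u'\theta\ge(1-3\gamma)\sqrt{W/n}\}.$$
We show that $K^+$ contains every $\theta_A$, and then that $K^+$ is small.

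*Every $\theta_A$ is in the cap.* Let $D$ be the set of unit vectors $v$ that are constant on $S\setminus A$ for some $|A|\le d$ and satisfy $\|v_{S^c}\|_1\le(1-\gamma)\sqrt W\|v_S\|$. For such $v$,
$$h_S'v_S\le\|h_A\|+\frac{|\sum_{j\in S\setminus A}h_j|}{\sqrt{k-|A|}}\le2\sqrt d\,\|h\|_\infty+\sqrt{2/k}\,\Big|\sum_{j\in S}h_j\Big|.$$
Bounding $h_{S^c}'v_{S^c}$ as in (6) gives
$$E\max_{v\in D}h'v\le C\sqrt{d\log p}+2+\sqrt{n-\gamma t^2W}\le(1-c\gamma)\sqrt n.$$
By (G2), with high probability $D$ contains no null vector of $X$.

If $b$ is feasible in (7), then $v=b-\beta(1,\mathbf 1)$ is a null vector that equals $-1$ on $S\setminus A$. Hence $\|b\|_1\ge\|v_{S^c}\|_1\ge(1-\gamma)\sqrt{W(k-d)}$. With high probability, $\|y\|/\sqrt{kn}$ lies within $\gamma$ of one. So (7) gives $\theta_A\in K^+$.

*An inequality on $K$.* Condition on $u$, which is independent of $X_{S^c}$. Write $\theta=\alpha u+\omega$, with $\omega\perp u$ and $\|\omega\|=r$. Then $X_{S^c}'\theta=\alpha\xi+\Gamma\omega$, where the vector $\xi$ and the map $\Gamma$ on $u^\perp$ are independent standard Gaussians. Define
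$$\Delta(\alpha,r)=\min_{\|\omega\|=r}\operatorname{dist}\big(\alpha\xi+\Gamma\omega,[-1,1]^m\big),\qquad\Lambda(\alpha,r)^2=mE\big(\sqrt{\alpha^2+r^2}\,|Z|-1\big)_+^2.$$
We claim that, for fixed $|\alpha|,r\le C_0$,
$$\Pr\big(\Delta<\Lambda-r\sqrt n-\log n\big)\le Ce^{-c\log^2n}.$$

This is trivial if $\Lambda\le\log n$. Otherwise, use the bound $\operatorname{dist}(x,[-1,1]^m)\ge\max_{\|b\|=1}(b'x-\|b\|_1)$, and apply (G3) conditionally on $\xi$ with $\Psi=\alpha\xi'b-\|b\|_1$. The min–max on the right of (G3) equals
$$\max_{\|b\|=1}\big[b'(\alpha\xi+r\zeta)-\|b\|_1\big]-r\|h\|.$$
When $\operatorname{soft}_1(\alpha\xi+r\zeta)\ne0$, choosing $b$ parallel to it shows that the maximum is at least its norm. That norm is a $C$-Lipschitz function of $(\xi,\zeta)$ with second moment $\Lambda^2$. Outside an event of probability $Ce^{-c\log^2n}$, it exceeds $\Lambda-\frac12\log n>0$, and $r\|h\|<r\sqrt n+\frac12\log n$. This proves the claim.

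Take a union bound over a grid of $(\alpha,r)$ with mesh $1/p$. With high probability, $\Delta$ and $\Lambda$ are both $3\sqrt p$-Lipschitz. Every $\theta\in K$ has $\Delta=0$, so it has $\Lambda\le r\sqrt n+2\log n$. Squaring and substituting $r^2=\|\theta\|^2-(u'\theta)^2$ yields
$$n(u'\theta)^2\le w(\|\theta\|^2)+C\sqrt n\log n\qquad\text{for all }\theta\in K.\tag{9}$$
Since $w\le W$ and $W\ge cn/\log n$, this and $\theta_A\in K^+$ prove the first assertion of the lemma.

*The cap is small.* For $\theta\in K^+$, (9) gives $w(\|\theta\|^2)\ge W-C\gamma n$. Suppose that $|t^2x-1|\le1/\log n$. Then $\phi(x^{-1/2})\ge c\phi(t)$, because $t^2\le C\log n$. Also $m\phi(t)=t(W+n)/2\ge tn/2$. So on this interval $w''(x)\le-cnt^4$, and
$$w(x)\le W-cn(t^2x-1)^2.$$
Outside the interval, concavity gives $w(x)\le W-cn/\log^2n$. It follows that
$$\big|t^2\|\theta\|^2-1\big|\le C\sqrt\gamma\qquad\text{for all }\theta\in K^+.$$
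This proves the second assertion. Finally, $K^+$ is convex, so for $\theta,\tilde\theta\in K^+$,
$$\|\theta-\tilde\theta\|^2=2\|\theta\|^2+2\|\tilde\theta\|^2-4\|(\theta+\tilde\theta)/2\|^2\le C\sqrt\gamma.\qquad∎$$

### Proof for Theorem 3

For strong signals, every preconditioner produces a vector $g$ that is affine in $s$. The following lemma rules out all affine constructions at once. Put $L=\sqrt{k/((1+\delta)k_L)}$.

**Lemma 5.** *Let $\sqrt n\le k\le n/(\log n)^{1/4}$. With high probability, for every affine map $z$ from $\mathbb R^S$ to the row space of $X$ with $z(s)_S=s$, the set*
$$\mathcal S=\{s\in\{-1,1\}^S:\|z(s)_{S^c}\|_\infty\le L\}$$
*has at most $2^k/\log n$ elements.*

*Proof of Theorem 3.* Let $\Omega=F'F$. Suppose that, for some $s$ and some sequence $B\to\infty$, there are stationary points $b$ with signs $s$. The vectors $\theta=\Omega(Y-Xb)/\lambda$ satisfy $\|X_{S^c}'\theta\|_\infty\le1$. They are bounded because $X_{S^c}$ has rank $n$. So $X_S(Bs-b_S)$ is bounded, and $b_S=Bs+O(1)$.

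It follows that $X_S'\theta=\operatorname{pen}'(b_S)\to\rho s$. In particular, $\rho$ is finite. Solving the stationarity equations on $S$ shows that $\theta$ converges to
$$\theta(s)=\Omega X_S(X_S'\Omega X_S)^{-1}\big(\rho s-X_S'\Omega\epsilon/\lambda\big)+\Omega\epsilon/\lambda.\tag{10}$$
The map $z(s)=X'\theta(s)/\rho$ meets the conditions of Lemma 5. For the $s$ under consideration, $\|z(s)_{S^c}\|_\infty\le1/\rho\le L$. So every such $s$ belongs to $\mathcal S$. ∎

*Proof of Lemma 5.* Let $m=p-k$. Sums over $j$ run over $S^c$, and $E_s$ denotes the average over $s\in\{-1,1\}^S$.

*Step 1: an identity on the row space.* Let $\Sigma=(X_{S^c}X_{S^c}')^{-1}$ and $H=X_{S^c}'\Sigma X_S$. Every $z$ in the row space satisfies $H'z_{S^c}=z_S$.

Each diagonal entry of $\Sigma$ is the reciprocal of a chi-square variable with $m-n+1$ degrees of freedom. So with high probability $\operatorname{tr}\Sigma=(1+o(1))n/(m-n)$, and $\|\Sigma\|\le C/m$ by (G1). Now $H'H=X_S'\Sigma X_S$, with $X_S$ independent of $\Sigma$. Bernstein's inequality and a $1/4$-net of the unit sphere give, with high probability,
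$$\|H'H-(\operatorname{tr}\Sigma)I\|\le C\|\Sigma\|(\sqrt{nk}+k)=o(\operatorname{tr}\Sigma).$$

The law of $H$ is invariant under left rotations, so $H(H'H)^{-1/2}$ is a uniformly distributed orthonormal frame. Let $V$ be an independent $k\times k$ standard Wishart matrix with $m$ degrees of freedom. Then $Q=H(H'H)^{-1/2}V^{1/2}$ is an $m\times k$ standard Gaussian matrix, and $\|V/m-I\|=o(1)$ with high probability. Put $Z_j(s)=(Qs)_j/\sqrt k$. Uniformly over sign vectors $s$ and over all maps $z$ in the lemma,
$$\frac1m\sum_jz_j(s)Z_j(s)=\frac{s'V^{1/2}(H'H)^{-1/2}s}{m\sqrt k}=(1+o(1))\sqrt{\frac{k}{2k_L\log p}}.\tag{11}$$

*Step 2: a test function.* Let $x_0^2=2(1+\delta)^{-1/2}\log p$ and $\pi_0=\Pr(|Z|\ge x_0)$. Then $m\pi_0\ge n^c$. Define
$$\chi(x)=\frac{\operatorname{sign}(x)\mathbf 1\{|x|\ge x_0\}}{\pi_0},\qquad\nu=E[Z\chi(Z)]\in[x_0,x_0+1],$$
$$\chi_1(x)=\chi(x)-\nu x,\qquad\chi_2(x)=|\chi(x)|-1.$$
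The Hermite expansion of $\chi_1$ starts at degree three, and that of $\chi_2$ starts at degree two. For $s\in\mathcal S$,
$$\nu z_jZ_j=z_j\chi(Z_j)-z_j\chi_1(Z_j)\le L+L\chi_2(Z_j)-z_j\chi_1(Z_j).$$
By (11), the average of the left side over $j$ is at least $(1-o(1))(1+\delta)^{1/4}L$. Therefore
$$\frac1m\sum_j\chi_2(Z_j)-\frac1{mL}\sum_jz_j\chi_1(Z_j)\ge c\qquad\text{for all }s\in\mathcal S.\tag{12}$$

*Step 3: near orthogonality.* We show that, with high probability over $Q$, for all scalars $|c_j|\le1$, all vectors $\|a_j\|\le1$ in $\mathbb R^S$, and $i=1,2$,
$$E_s\Big(\frac1m\sum_jc_j\chi_i(Z_j)\Big)^2\le n^{-c},\qquad E_s\Big(\frac1m\sum_j(a_j's)\chi_1(Z_j)\Big)^2\le n^{-c}.\tag{13}$$

Expand the squares and consider the diagonal terms. We have
$$E_Q\,m^{-2}\sum_jE_s\chi_i(Z_j)^2\le\frac1{m\pi_0}\le n^{-c}.$$
For the second expression, split according to whether $|a_j's|\le\log n$. The Hoeffding and Cauchy–Schwarz inequalities give
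$$E_s(a_j's)^2\chi_1(Z_j)^2\le(\log n)^2E_s\chi_1(Z_j)^2+2k\,e^{-(\log n)^2/4}\big(E_s\chi_1(Z_j)^4\big)^{1/2}.$$
This bound does not involve $a_j$, and $E\chi_1(Z)^4\le Cp^3$. By Markov's inequality, the diagonal terms in (13) contribute at most $n^{-c}$ with high probability.

For the other terms, let $s,\tilde s$ be independent uniform sign vectors and put $r=s'\tilde s/k$. Given them, the pairs $(Z_j(s),Z_j(\tilde s))$ are independent standard bivariate normals with correlation $r$. Set
$$J_i(r)=E_Q\,\chi_i(Z_j(s))\chi_i(Z_j(\tilde s))=\sum_d\hat\chi_{i,d}^{\,2}\,r^d.$$
Apply (G4) to $\chi$ and to $|\chi|$ at $r_0=1/\log p$. Its right side is $\pi_0^{-2r_0/(1+r_0)}\le e^2$. So for $|r|\le r_0$,
$$|J_1(r)|\le e^2|r/r_0|^3,\qquad|J_2(r)|\le e^2|r/r_0|^2.$$
For every $r$, $|J_i(r)|\le p$. Also $\Pr(|r|>r_0)\le2e^{-kr_0^2/2}$, and $Er^{2q}\le Ck^{-q}$ for $q\le4$. Thus, for $j\ne l$,
$$E_Q\big(E_s\chi_i(Z_j)\chi_i(Z_l)\big)^2=EJ_i(r)^2\le\frac{C\log^6p}{k^2},$$
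$$E_Q\big\|E_s[ss'\chi_1(Z_j)\chi_1(Z_l)]\big\|_F^2=k^2E[r^2J_1(r)^2]\le\frac{C\log^6p}{k^2}.$$
The absolute value and the Frobenius norm appearing on the left bound the $(j,l)$ terms of (13), whatever the coefficients. By Markov's inequality, their averages over $j\ne l$ are at most $k^{-1/2}$ with high probability. This proves (13).

*Step 4: averaging over $\mathcal S$.* Work on the events (11) and (13). Suppose that some map $z$ has $\alpha=|\mathcal S|/2^k>1/\log n$. Let $\bar s=(1,s')'$ and $M=E_s[\bar s\bar s'\mid\mathcal S]$. The diagonal entries of $M$ equal one. The entries above the diagonal are distinct Fourier–Walsh coefficients of $\mathbf 1_{\mathcal S}/\alpha$. By Parseval's identity, $\|M-I\|_F^2\le2/\alpha$. So $M$ has at most $8/\alpha$ eigenvalues below $1/2$. Call them $\mu_l$, with orthonormal eigenvectors $v_l$.

Write $z_j(s)=a_j'\bar s$. By the definition of $\mathcal S$, $a_j'Ma_j\le L^2$. Decompose $a_j=a_j^++\sum_lc_{jl}v_l$, with $a_j^+$ orthogonal to every $v_l$. Then
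$$\|a_j^+\|\le\sqrt2L,\qquad\sqrt{\mu_l}\,|c_{jl}|\le L.$$
Conditioning on $\mathcal S$ increases a second moment by a factor of at most $1/\alpha$. So (13), applied to the constant and linear parts of $(a_j^+)'\bar s$, gives
$$\Big|E_s\Big[\frac1m\sum_j(a_j^+)'\bar s\;\chi_1(Z_j)\,\Big|\,\mathcal S\Big]\Big|\le CL\alpha^{-1/2}n^{-c}.$$
Since $E_s[(v_l'\bar s)^2\mid\mathcal S]=\mu_l$, the Cauchy–Schwarz inequality and (13) give, for each $l$,
$$\Big|E_s\Big[(v_l'\bar s)\,\frac1m\sum_jc_{jl}\chi_1(Z_j)\,\Big|\,\mathcal S\Big]\Big|\le\sqrt{\mu_l}\,\alpha^{-1/2}n^{-c}\max_j|c_{jl}|\le L\alpha^{-1/2}n^{-c}.$$
Likewise, $|E_s[m^{-1}\sum_j\chi_2(Z_j)\mid\mathcal S]|\le\alpha^{-1/2}n^{-c}$. The left side of (12) therefore has average at most $C\alpha^{-3/2}n^{-c}=o(1)$ over $\mathcal S$. This contradicts (12). ∎

### Proof for Theorem 4

By Lemma 1, $n/(2\log p)\le k_*\le Cn/\sqrt{\log p}$ for large $n$. So the restrictions on the range of $k$ in Theorems 1–3 are met. Note that $\rho_*^2k_*=k_L$ and $\rho_*^2W=k_*$.

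(a) Lemma 1 gives $k_*\ge(1+\kappa/3)k_L$ for large $n$. Hence both conditions of Theorem 1 hold at $\rho=\rho_*$, with $\min(\delta,\kappa/3)$ in place of $\delta$.

(b) Suppose that $\rho\ge\rho_*$. Then $\rho^2k\ge(1+\delta)k_L$, so Theorem 3 applies. Since $\rho>0$, the objective is coercive and has a global minimum. That minimum is stationary, so it does not have signs $s$ for the sign vectors covered by Theorem 3.

Suppose instead that $\rho<\rho_*$. Then $\rho<1$ and $\rho^2W\le k/(1+\delta)$, so Theorem 2 applies with $\delta/(1+\delta)$ in place of $\delta$. Its event depends only on $X$ and $s$, and its probability is the same for every $s$. By Markov's inequality, with high probability over $X$ that event holds for all but a fraction $o(1)$ of the sign vectors. For each of these, $f$ has a local minimum with support $T\ne S$ once $B$ is large. ∎
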